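\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{{\rm E}}
\newcommand{\M}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Spurious Eigenvalues and a Critical Dimension for Functional Principal Component Analysis on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoothed covariance estimators for discretely observed functional data have negative eigenvalues, which are routinely discarded. We ask what the remaining eigenvalues add up to. For the intrinsic kernel estimator on a compact $d$-dimensional Riemannian manifold, with the usual bandwidths, we show that the rescaled spectrum under sparse sampling follows a deterministic law of Wigner type. This yields the exact first-order inflation of the estimated total variance. With $n$ subjects, the estimated fraction of variance explained is consistent if and only if $d\le3$ or the number of observations per subject grows faster than $n^{d/4}$. For bounded observation counts, its error is exactly of order $n^{-1/4}$, $n^{-1/8}$ and $n^{-1/20}$ in dimensions one, two and three. It is inconsistent in dimension four and tends to zero in higher dimensions, although every eigenvalue is estimated consistently. A trace-preserving shift of the eigenvalues restores consistency in all dimensions without additional tuning.
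\end{abstract}

\section{Introduction}\label{sec:intro}

Functional principal component analysis (FPCA) summarizes a random function by the leading eigenvalues and eigenfunctions of its covariance operator. When each subject supplies only a few noisy measurements, the covariance is commonly estimated by smoothing products of residuals (\citealp{YaoEtAl2005,HallEtAl2006,LiHsing2010,ZhangWang2016}). \citet{ImJeon2026} recently carried this approach over to processes indexed by a compact Riemannian manifold of any dimension $d$. They proved that the covariance function, the eigenvalues and the leading eigenfunctions are estimated consistently for every $d$, with a sparse-to-dense transition at $n^{d/4}$ observations per subject, where $n$ is the number of subjects. Their examples of domains include the rotation groups and the planar shape spaces, so dimensions beyond two arise naturally: ${\rm SO}(3)$ has dimension three, the shape space of four landmarks has dimension four and ${\rm SO}(4)$ has dimension six.

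A smoothed covariance need not be positive-semidefinite. Following common practice, \citet{ImJeon2026} retain its positive eigenvalues, and they report the fraction of variance explained (FVE) by the leading components. The same two steps are widely used to choose the number of components; see \citet{PaiEtAl2026} for a recent instance. In this paper, we ask whether the sum of the retained eigenvalues, which is the total variance of the fitted model and the usual denominator of the FVE, estimates the total variance of the process.

The available theory does not answer this question. Discarding negative eigenvalues cannot increase the $L^2$ error (\citealp{HallEtAl2008,GuptaSriperumbudur2026}), but that error controls only the sum of squared eigenvalue errors. \citet{HallEtAl2006} and \citet{CaiEtAl2026} obtained asymptotic results for eigenvalues with a fixed index. \citet{ZhouEtAl2025} allowed the index to diverge under growth conditions, and \citet{YanYao2026} derived minimax rates for eigenfunctions with diverging indices and for growing principal subspaces. \citet{WongZhang2019} avoided negative eigenvalues through constrained optimization with a spectral penalty. None of these works describes the many small eigenvalues that are created by estimation error.

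We determine the limiting distribution of these eigenvalues for the estimator of \citet{ImJeon2026}, with an unknown mean, an unknown design density and only fourth moments. We use it to find the leading term, including the constant, of the error in the total variance. We then give a necessary and sufficient condition for consistency of the FVE that covers all sampling frequencies and identifies four as the critical dimension. Even on the circle, the FVE converges more slowly than the covariance estimator from which it is computed. Finally, we show that lowering all eigenvalues by a common data-determined amount removes the problem. To our knowledge, neither the limiting spectrum nor a sharp criterion for trace-norm consistency was previously known for a covariance smoother, even when $d=1$.

Two ideas come from other fields. \citet{AndersonZeitouni2008} described the spectra of filtered Wigner matrices by tree integrals over position and frequency, and our limit is a manifold version of theirs. Their theorem concerns matrices with finite-range dependence and all moments finite. It does not apply here, since the estimator is a ratio, has no fixed finite rank, and has distant values coupled through common subjects. In quantum state tomography, a semicircle law for spurious eigenvalues was observed by \citet{KnipsEtAl2015}, and the eigenvalue shift that we use is the projection studied by \citet{SmolinEtAl2012} and \citet{GutaEtAl2020}. The trace is known in that setting, whereas we must estimate it.

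Section~\ref{sec:method} describes the model and the estimators, and Section~\ref{sec:theory} states the results. All proofs are given in the Supplementary Material that follows.

\section{Methodology}\label{sec:method}

\subsection{Problem setting}

Let $\M$ be a smooth compact connected Riemannian manifold of dimension $d$ without boundary, with geodesic distance $d_\M$ and volume measure $V$. Let $X_1,\ldots,X_n$ be independent copies of a measurable process $X:\M\to\mathbb R$ with mean function $\mu$ and covariance function $C$. The data are the locations $s_{ij}\in\M$ and the responses
\[
 Y_{ij}:=X_i(s_{ij})+\epsilon_{ij},\quad 1\le i\le n,\quad 1\le j\le N_i,
\]
where the errors are i.i.d.\ with mean zero and variance $\sigma^2$. Write $U:=X-\mu$ and $U_i:=X_i-\mu$.

\subsection{Mathematical preliminaries}

We identify a function $A$ on $\M\times\M$ with its integral operator on $L^2(\M)$, and write $(\psi\otimes\psi')(s,t):=\psi(s)\psi'(t)$. Juxtaposition denotes composition of operators, while a dot or a fraction denotes a pointwise operation. The $L^2$ norm $\|A\|_2$ is the Hilbert--Schmidt norm. The trace norm is $\|A\|_{\tr}:=\sum_k\varsigma_k(A)$, where $\varsigma_1(A)\ge\varsigma_2(A)\ge\cdots$ are the singular values.

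For self-adjoint $A$, let $A=A_+-A_-$ be its decomposition into positive and negative parts. For $x>0$, let $\Nc_\pm(x;A)$ be the number of eigenvalues of $\pm A$ that exceed $x$. Then $\tr A_\pm=\int_0^\infty\Nc_\pm(x;A)\dd x$, and
\begin{align}\label{eq:weyl}
 \Nc_\pm(x+y;A+A')\le\Nc_\pm(x;A)+\Nc_\pm(y;A'),\quad \Nc_\pm(x;A)\le\|A\|_2^2/x^2.
\end{align}
If $A'$ is positive-semidefinite, then
\begin{align}\label{eq:psd}
 \Nc_-(x;A)\le\Nc_-(x;A-A'),\quad \tr A_-\le\|A-A'\|_{\tr},\quad \|A_+-A'\|_2\le\|A-A'\|_2.
\end{align}
We refer to \citet{Simon2005} for background on singular values and Schatten norms.

\subsection{Estimation of mean and covariance functions}

Let $K:[0,\infty)\to[0,\infty)$ be Lipschitz, vanish on $(1,\infty)$ and satisfy $\int_{\mathbb R^d}K(\|z\|)\dd z=1$. Let $\theta_s(u)$ be the density of $V$ at $u$ in normal coordinates centered at $s$. For $h$ below the injectivity radius, the kernel weight of \citet{Pelletier2005} is
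\[
 \mathcal L_{s,h}(u):=h^{-d}\theta_s(u)^{-1}K(d_\M(s,u)/h)
\]
if $d_\M(s,u)\le h$, and zero otherwise. Write $(N_i)_2:=N_i(N_i-1)$, and take deterministic weights $w_i,v_i\ge0$ with $\sum_iN_iw_i=\sum_i(N_i)_2v_i=1$. With bandwidths $h_\mu$ and $h$, the estimators of \citet{ImJeon2026} are
\begin{align}
 \hat\mu(s)&:=\frac{\sum_iw_i\sum_j\mathcal L_{s,h_\mu}(s_{ij})Y_{ij}}{\sum_iw_i\sum_j\mathcal L_{s,h_\mu}(s_{ij})},\label{eq:mean}\\
 \hat C(s,t)&:=\frac{\sum_iv_i\sum_{j\ne k}\mathcal L_{s,h}(s_{ij})\mathcal L_{t,h}(s_{ik})R_{ij}R_{ik}}{\sum_iv_i\sum_{j\ne k}\mathcal L_{s,h}(s_{ij})\mathcal L_{t,h}(s_{ik})},\label{eq:cov}
\end{align}
where $R_{ij}:=Y_{ij}-\hat\mu(s_{ij})$. In the equal-weight-per-observation (OBS) scheme, $w_i$ and $v_i$ do not depend on $i$. In the equal-weight-per-subject (SUBJ) scheme, $N_iw_i=(N_i)_2v_i=1/n$.

\subsection{Total variance and fraction of variance explained}

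Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $C$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the positive eigenvalues of $\hat C$, followed by zeros if there are finitely many, and let $\hat\phi_k$ be orthonormal eigenfunctions for the positive ones. The total variance, the FVE and their estimators based on the truncated operator $\hat C_+$ are
\[
 T:=\sum_{l\ge1}\lambda_l,\quad F_k:=\frac1T\sum_{l\le k}\lambda_l,\qquad
 \hat T:=\sum_{l\ge1}\hat\lambda_l,\quad \hat F_k:=\frac1{\hat T}\sum_{l\le k}\hat\lambda_l.
\]

We also consider a trace-preserving alternative. Put $\check T:=\int_\M\hat C(s,s)\dd V(s)$. Lemma~\ref{lem:operator} shows that $\hat T=\check T+\tr\hat C_-$. Hence, if $\check T>0$, there is a unique $\hat\tau\ge0$ with $\sum_l(\hat\lambda_l-\hat\tau)_+=\check T$. Define
\[
 \check C:=\sum_l(\hat\lambda_l-\hat\tau)_+\,\hat\phi_l\otimes\hat\phi_l,\qquad
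 \check F_k:=\frac1{\check T}\sum_{l\le k}(\hat\lambda_l-\hat\tau)_+.
\]
This estimator is positive-semidefinite and uses the same eigenfunctions as $\hat C_+$. Under the assumptions below, all these estimators are well defined with probability tending to one.

\section{Asymptotic theory}\label{sec:theory}

We first describe the spectrum of $\hat C$, then study the truncated estimator and specialize to the OBS and SUBJ schemes, and finally treat the trace-preserving estimator. The counts $N_i$ are deterministic and may depend on $n$.

\subsection{Assumptions}

\begin{assumption}\label{ass:sampling}
The locations, errors and processes are mutually independent. The locations are i.i.d.\ with a twice continuously differentiable density $f\ge c_f>0$ with respect to $V$.
\end{assumption}

\begin{assumption}\label{ass:process}
Both $\mu$ and $C$ are twice continuously differentiable. Moreover, $T>0$, $\sigma^2>0$, $\E\|X\|_\infty^4<\infty$ and $\E\epsilon_{ij}^4<\infty$.
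\end{assumption}

\begin{assumption}\label{ass:weights}
For some sequence $N=N(n)$, it holds that $2\le N_i\asymp N$ uniformly in $i$. Also, $\max_iN_iw_i=O(1/n)$ and $\max_i(N_i)_2v_i=O(1/n)$.
\end{assumption}

\begin{assumption}\label{ass:bandwidth}
The bandwidths satisfy
\[
 h_\mu\asymp\max\{(nN)^{-1/(d+4)},n^{-1/4}\},\quad h\asymp\max\{(nN^2)^{-1/(2d+4)},n^{-1/4}\}.
\]
\end{assumption}

Apart from $T>0$ and $\sigma^2>0$, these are the conditions and bandwidths in the $L^2$ theory of \citet{ImJeon2026}, specialized to comparable counts. They give $\|\hat C-C\|_2=O_p(h^2)$ and hence $\sup_k|\hat\lambda_k-\lambda_k|=O_p(h^2)$. Both OBS and SUBJ satisfy the weight conditions. Define
\[
 m:=\Big\{\sum_i(N_i)_2v_i^2\Big\}^{-1},\quad a_n:=(mh^d)^{-1/2},\quad \Theta_n:=(mh^{3d})^{-1/2}.
\]
The effective number of pairs $m$ has order $nN^2$, by Assumption~\ref{ass:weights} and the Cauchy--Schwarz inequality.

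\subsection{Limiting spectrum}

The limit depends on the data distribution through the positive continuous function
\[
 \Sigma(s,t):=\frac{\Var\{U(s)U(t)\}+\sigma^2\{C(s,s)+C(t,t)\}+\sigma^4}{f(s)f(t)},
\]
and on the kernel through
\[
 G(\xi):=\Big\{\int_{\mathbb R^d}K(\|z\|)\cos(\xi^\top z)\dd z\Big\}^2,\quad
 \Phi(x):=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{xG(\xi)}{1+xG(\xi)}\dd\xi,\quad x>0.
\]

\begin{proposition}\label{prop:limit}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:process}, for each $y>0$ the equation
\begin{align}\label{eq:fixed}
 y^2\omega(s)=\int_\M\Sigma(s,t)\frac{\Phi(\omega(t))}{\omega(t)}\dd V(t),\quad s\in\M,
\end{align}
has a unique positive continuous solution $\omega_y$. There is a unique symmetric measure $\nu$ on $\mathbb R\setminus\{0\}$ with bounded support such that
\begin{align}\label{eq:nu}
 \int\frac{x^2}{x^2+y^2}\dd\nu(x)=\int_\M\Phi(\omega_y(s))\dd V(s),\quad y>0.
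\end{align}
\end{proposition}

The next two theorems concern the sparse regime
\begin{align}\label{eq:sparse}
 N=o(n^{d/4}),\quad nh^d\to\infty.
\end{align}
Both conditions hold for bounded counts. When $d\le4$, the first implies the second.

\begin{theorem}\label{thm:law}
Under Assumptions~\ref{ass:sampling}--\ref{ass:bandwidth} and \eqref{eq:sparse}, for every $x>0$ with $\nu(\{x\})=0$ and for both signs, it holds that
\[
 h^d\,\Nc_\pm(xa_n;\hat C)\longrightarrow\nu((x,\infty))\quad\text{in probability}.
\]
\end{theorem}

Thus $\hat C$ has on the order of $h^{-d}$ eigenvalues of size $a_n$ of each sign, even if $C$ has rank one. They cancel to first order in $\check T$. Truncation keeps only the positive ones, which suggests an excess of order $h^{-d}a_n=\Theta_n$.

\subsection{Results for the truncated estimator}

Define
\begin{align}\label{eq:kappa}
 \kappa:=\int_0^\infty x\dd\nu(x)=\frac1\pi\int_0^\infty\!\!\int_\M\Phi(\omega_y(s))\dd V(s)\dd y.
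\end{align}
The following condition controls the eigenvalues that are much smaller than $a_n$.

\begin{assumption}\label{ass:kernel}
For some integer $\alpha>d/4$, the function $z\mapsto K(\|z\|)$ has bounded weak derivatives up to order $\alpha$ on $\mathbb R^d$.
\end{assumption}

It holds automatically when $d\le3$, and in any dimension for $K(r)\propto(1-r^2)_+^\alpha$ with an integer $\alpha>d/4$.

\begin{theorem}\label{thm:total}
Under Assumptions~\ref{ass:sampling}--\ref{ass:kernel} and \eqref{eq:sparse}, it holds that $0<\kappa<\infty$ and, for each fixed $k\ge1$,
\[
 \hat T=T+\{\kappa+o_p(1)\}\Theta_n,\qquad
 \hat F_k=\frac{F_k}{1+\{\kappa/T+o_p(1)\}\Theta_n}.
\]
\end{theorem}

\begin{remark}
Suppose that $\int_\M\Sigma(s,t)\dd V(t)$ equals a constant $\bar\Sigma$, as for a rotation-invariant process sampled uniformly on a sphere. Then $\omega_y$ is the constant $x$ that solves $y=\{\bar\Sigma\,\Phi(x)\}^{1/2}/x$. Applying Tonelli's theorem twice to \eqref{eq:kappa} gives
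\[
 \kappa=\frac{2V(\M)\bar\Sigma^{1/2}}{3\pi}\int_0^\infty\frac{\Phi(x)^{3/2}}{x^2}\dd x.
\]
\end{remark}

The next theorem requires neither \eqref{eq:sparse} nor Assumption~\ref{ass:kernel}. In particular, it covers the Epanechnikov kernel in every dimension.

\begin{theorem}\label{thm:critical}
Under Assumptions~\ref{ass:sampling}--\ref{ass:bandwidth}, for each fixed $k\ge1$, the following statements are equivalent:
\begin{enumerate}
\item[(i)] $\hat F_k\to F_k$ in probability;
\item[(ii)] $\|\hat C_+-C\|_{\tr}\to0$ in probability;
\item[(iii)] $\|\hat C-C\|_{\tr}\to0$ in probability;
\item[(iv)] $d\le3$ or $N/n^{d/4}\to\infty$.
\end{enumerate}
If $d\ge5$ and $N=o(n^{d/4})$, then $\hat T\to\infty$ and $\hat F_k\to0$ in probability.
\end{theorem}

For $d\ge4$, the threshold $n^{d/4}$ therefore separates consistency from inconsistency. At $N\asymp n^{d/4}$, the FVE is inconsistent although $\|\hat C-C\|_2=O_p(n^{-1/2})$.

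\subsection{Case of OBS and SUBJ}

We have $m=\sum_i(N_i)_2$ under OBS and $m=n^2/\sum_i(N_i)_2^{-1}$ under SUBJ. For a level $\beta\in(0,1)$, let $\hat k_\beta:=\min\{k:\hat F_k\ge\beta\}$ be the number of components chosen by the FVE rule.

\begin{corollary}\label{cor:bounded}
Suppose that the counts are bounded and $h=cm^{-1/(2d+4)}$ for a constant $c>0$. Under Assumptions~\ref{ass:sampling}--\ref{ass:kernel} with either scheme, it holds in probability that
\begin{align*}
 m^{(4-d)/(4d+8)}(F_k-\hat F_k)&\to\kappa c^{-3d/2}F_k/T&&\text{if }d\le3,\\
 \hat F_k&\to F_kT/(T+\kappa c^{-6})&&\text{if }d=4,\\
 m^{(d-4)/(4d+8)}\hat F_k&\to c^{3d/2}F_kT/\kappa&&\text{if }d\ge5.
\end{align*}
If $d\ge5$, or if $d=4$ and $\beta>T/(T+\kappa c^{-6})$, then $n^{d/(2d+4)}/\hat k_\beta=O_p(1)$.
\end{corollary}

The FVE is thus underestimated by an amount of exact order $n^{-1/4}$ on $\mathbb S^1$, $n^{-1/8}$ on $\mathbb S^2$ and $n^{-1/20}$ on ${\rm SO}(3)$. The corresponding $L^2$ rates of $\hat C$ are $n^{-1/3}$, $n^{-1/4}$ and $n^{-1/5}$. On ${\rm SO}(4)$, the FVE rule selects at least of order $n^{3/8}$ components, even for a process that has only one.

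\subsection{Results for the trace-preserving estimator}

\begin{theorem}\label{thm:repair}
Under Assumptions~\ref{ass:sampling}--\ref{ass:bandwidth}, for every $d$ and each fixed $k\ge1$, it holds that
\begin{align*}
 \|\check C-C\|_2+|\check T-T|+|\check F_k-F_k|&=O_p(h^2),\\
 \|\check C-C\|_{\tr}+\sup_{l\ge1}|\check F_l-F_l|&=O_p(h^{8/(d+4)}).
\end{align*}
\end{theorem}

In the setting of Theorem~\ref{thm:total}, $\|\hat C_+-C\|_{\tr}\ge\hat T-T$, and the right-hand side has exact order $h^{(4-d)/2}$. Since $8/(d+4)>(4-d)/2$ for all $d\ge1$, shifting improves on truncation by a power of $h$ in every dimension.

\begin{remark}
The results concern the bandwidth orders in Assumption~\ref{ass:bandwidth}. We do not identify the limiting spectrum outside \eqref{eq:sparse}, and we do not claim that the rates in Theorem~\ref{thm:repair} are minimax. The data examples of \citet{ImJeon2026} use dense common grids with $d\le2$, so the inconsistency results do not apply to them.
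\end{remark}

\newpage
\appendix
\centerline{\Large Supplementary Material}
\bigskip

Assumptions~\ref{ass:sampling}--\ref{ass:bandwidth} are in force, and $n$ is large. The symbol $\lesssim$ denotes inequality up to a constant independent of $n$, of the subject and observation indices, and of the points of $\M$. Put
\[
 p:=h^{-d},\quad b_n:=p\,m^{-1/2},\quad\text{so that}\quad b_n^2=pa_n^2,\quad\Theta_n=pa_n.
\]
Assumption~\ref{ass:bandwidth} gives
\begin{align}\tag{S.1}\label{eq:scales}
 h_\mu\lesssim h,\quad b_n^2+n^{-1}\lesssim h^4,\quad (nNh_\mu^d)^{-1}+n^{-1}\lesssim h_\mu^4.
\end{align}
If $x_n:=N/n^{d/4}$ is bounded, it also gives
\begin{align}\tag{S.2}\label{eq:scales2}
 b_n\asymp h^2,\quad N/p\asymp x_n^{2/(d+2)},\quad h_\mu/h\asymp x_n^{2/\{(d+2)(d+4)\}}.
\end{align}
In Sections~\ref{app:kernel} and~\ref{app:lemmas}, $\alpha\ge1$ is any integer such that $K(\|\cdot\|)$ has bounded weak derivatives up to order $\alpha$. The choice $\alpha=1$ is always allowed.

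\section{Properties of the kernel and of integral operators}\label{app:kernel}

Write $\ell_u(s):=\mathcal L_{s,h}(u)$, $\ell_{ij}:=\ell_{s_{ij}}$ and $I(s,u):=\mathbf 1\{d_\M(s,u)\le h\}$. Let $\gamma_j:=(2\pi)^{-d}\int G(\xi)^j\dd\xi$ for $j\ge1$. Since $0\le G\le1$, Plancherel's theorem gives $0<\gamma_j\le\gamma_1<\infty$.

\begin{lemma}\label{lem:kernel}
For $0\le j\le\alpha$ and almost every $s$,
\[
 h^j|\nabla^j\ell_u(s)|\lesssim pI(s,u),\qquad 0\le\langle\ell_u,\ell_{u'}\rangle\lesssim p\,\mathbf 1\{d_\M(u,u')\le2h\}.
\]
For each $j\ge1$, uniformly in $u_1=u_{j+1}\in\M$,
\begin{align}\label{eq:cycle}
 p^{-1}\int_{\M^{j-1}}\prod_{r=1}^j\langle\ell_{u_r},\ell_{u_{r+1}}\rangle\dd V(u_2)\cdots\dd V(u_j)\to\gamma_j.
\end{align}
\end{lemma}

\begin{proof}
We have $\ell_u(s)=p\,\theta_s(u)^{-1}K(\|{\rm Exp}_u^{-1}(s)\|/h)$, where ${\rm Exp}$ is the exponential map. Both $\theta_s(u)^{-1}$ and ${\rm Exp}_u^{-1}(s)$ are smooth near the diagonal, and balls of radius $h$ have volume of order $h^d$. This gives the first two bounds.

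The integral in \eqref{eq:cycle} is a $(2j-1)$-fold integral of $2j$ kernel weights over points within distance $2jh$ of $u_1$. Write each point as ${\rm Exp}_{u_1}(hz)$. The powers of $h$ cancel against $p^{-1}$. The volume densities tend to one, and $h^{-1}d_\M({\rm Exp}_{u_1}(hz),{\rm Exp}_{u_1}(hz'))\to\|z-z'\|$, uniformly in $u_1$ and bounded $z,z'$. The limit is the $2j$-fold convolution of $K(\|\cdot\|)$ at the origin, which equals $\gamma_j$ by Fourier inversion.
\end{proof}

Lemma~\ref{lem:kernel} gives $\sum_{j,k}\E\langle\ell_{ij},\ell_{ik}\rangle\lesssim Np+N^2$. Hence, if random coefficients satisfy $\E(c_{ij}^2\mid s_{ij},s_{ik})\le\delta^2$ for all $j$ and $k$, then
\begin{align}\label{eq:gram}
 \E\Big\|\sum_jc_{ij}\ell_{ij}\Big\|_2^2\lesssim\delta^2(Np+N^2).
\end{align}
Let $(S\psi)(s):=\int\ell_u(s)\psi(u)\dd V(u)$. Then $S1=1$, and Schur's test shows that the operator norm of $S$ is bounded uniformly in $h$. Lemma~A.3 of \citet{ImJeon2026} states that, for twice continuously differentiable $\psi$ on $\M$ and $\Psi$ on $\M\times\M$,
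\begin{align}\label{eq:bias}
 \|S\psi-\psi\|_\infty=O(h^2),\quad\|S\Psi S^*-\Psi\|_\infty=O(h^2)\quad\text{as }h\to0.
\end{align}

For the next lemma, let $T_r:=\sum_{k>r}\lambda_k$. Let $P_r$ be the projection onto the first $r$ eigenfunctions of $C$, and let $Q_r$ be the complementary projection.

\begin{lemma}\label{lem:operator}
\begin{enumerate}
\item[(a)] $T_r\lesssim r^{-2/d}$ and $\lambda_r\lesssim r^{-1-2/d}$, uniformly in $r\ge1$.
\item[(b)] If $A$ is positive-semidefinite, then $\|A-C\|_{\tr}\le3\sqrt r\|A-C\|_2+2T_r+|\tr A-T|$.
\item[(c)] If $A$ is continuous and symmetric, then $\tr A_+=\int A(s,s)\dd V(s)+\tr A_-$ in $[0,\infty]$.
\item[(d)] If $\Lambda=\sum_r\psi_r\otimes\tilde\psi_r$ is a finite sum, then
$\|\Lambda\cdot A\|_{\tr}\le\|\sum_r\psi_r^2\|_\infty^{1/2}\|\sum_r\tilde\psi_r^2\|_\infty^{1/2}\|A\|_{\tr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $t\mapsto\E\{U(s)-U(t)\}^2$ is nonnegative, vanishes at $s$ and has a uniformly bounded Hessian, so it is $O(d_\M(s,t)^2)$. Partition $\M$ into at most $r$ cells of diameter $O(r^{-1/d})$, and let $\Pi$ average over the cells. The optimality of principal components gives $T_r\le\E\|U-\Pi U\|_2^2\lesssim r^{-2/d}$. The second bound follows from $r\lambda_{2r}\le T_r$.

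(b) We may assume $\tr A<\infty$. Let $A':=A-C$. The operator $A'-Q_rA'Q_r$ has rank at most $2r$ and Hilbert--Schmidt norm at most $\|A'\|_2$, so its trace norm is at most $\sqrt{2r}\|A'\|_2$. Also,
\[
 \|Q_rA'Q_r\|_{\tr}\le\tr(Q_rAQ_r)+T_r=2T_r+\tr A'-\tr(P_rA'P_r)\le2T_r+|\tr A'|+\sqrt r\|A'\|_2.
\]

(c) Let $\Pi_j$ be the averaging projections of nested partitions with mesh tending to zero. Then $\tr(\Pi_jA_\pm\Pi_j)\uparrow\tr A_\pm$, while $\tr(\Pi_jA\Pi_j)\to\int A(s,s)\dd V(s)$ by uniform continuity.

(d) By the singular value decomposition, it suffices to take $A=\phi\otimes\tilde\phi$. Then $\|\Lambda\cdot A\|_{\tr}\le\sum_r\|\psi_r\phi\|_2\|\tilde\psi_r\tilde\phi\|_2$, and the Cauchy--Schwarz inequality applies.
\end{proof}

The next lemma is a rescaled form of a classical bound for smooth kernels (\citealp{BirmanSolomyak1977}). Define
\[
 \|A\|_{\alpha,h}:=\sum_{j,k=0}^\alpha h^{j+k}\|\nabla_s^j\nabla_t^kA\|_2.
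\]

\begin{lemma}\label{lem:singular}
Uniformly in $k\ge1$, $\varsigma_k(A)\lesssim k^{-1/2}\min\{1,(p/k)^{2\alpha/d}\}\|A\|_{\alpha,h}$. If $\alpha>d/4$, then $\|A\|_{\tr}\lesssim\sqrt p\,\|A\|_{\alpha,h}$.
\end{lemma}

\begin{proof}
Let $\Delta_\M\ge0$ be the Laplace--Beltrami operator and $L:=(1+h^2\Delta_\M)^{\alpha/2}$. Weyl's law gives $\varsigma_k(L^{-1})\lesssim\min\{1,(p/k)^{\alpha/d}\}$. Applying $\|L\psi\|_2\lesssim\|\psi\|_2+h^\alpha\|\nabla^\alpha\psi\|_2$ in each variable gives $\|LAL\|_2\lesssim\|A\|_{\alpha,h}$. By Ky Fan's product inequality,
\[
 \varsigma_{3k-2}(A)\le\varsigma_k(L^{-1})^2\varsigma_k(LAL)\le\varsigma_k(L^{-1})^2k^{-1/2}\|LAL\|_2.
\]
This proves the first assertion, and summing over $k$ proves the second.
\end{proof}

\section{Lemmas for the main results}\label{app:lemmas}

\subsection{Linearization of the estimator}

Let $\hat f_\mu$ and $\hat f_C$ be the denominators in \eqref{eq:mean} and \eqref{eq:cov}, and let $\mathcal S$ be the sigma-field of the locations. Define $\mathcal E_\mu:=\{\inf_s\hat f_\mu(s)\ge c_f/2\}$ and
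\[
 I_{ijk}(s,t):=p^2I(s,s_{ij})I(t,s_{ik}),\quad \bar f:=\sum_iv_i\sum_{j\ne k}I_{ijk}.
\]

\begin{lemma}\label{lem:sums}
\begin{enumerate}
\item[(a)] Fix $(s,t)$. If $Z_{ijk}$ depends only on subject $i$ and $\E(Z_{ijk}^2\mid\mathcal S)\le\delta^2I_{ijk}(s,t)^2$, then $\Var(\sum_iv_i\sum_{j\ne k}Z_{ijk})\lesssim\delta^2h^4$.
\item[(b)] $\|\hat f_C-f\otimes f\|_\infty=O_p(h)$, $\|\bar f\|_\infty=O_p(1)$ and $\P(\mathcal E_\mu)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $q\ge2$. The expansion of $(\sum_{j\ne k}I_{ijk})^q$ has $O(N^l)$ terms involving $l$ distinct locations, where $2\le l\le2q$, and each has expectation $O(p^{2q-l})$. Since $v_i\lesssim(nN^2)^{-1}$, \eqref{eq:scales} gives
\begin{align}\label{eq:pairmom}
 \sum_i\E\Big(v_i\sum_{j\ne k}I_{ijk}\Big)^q\lesssim b_n^{2q-2}+n^{1-q}\lesssim h^{4q-4}.
\end{align}
In the same way,
\begin{align}\label{eq:singlemom}
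 \sum_i\E\Big(w_ih_\mu^{-d}\sum_j\mathbf 1\{d_\M(s,s_{ij})\le h_\mu\}\Big)^q\lesssim(nNh_\mu^d)^{1-q}+n^{1-q}\lesssim h_\mu^{4q-4}.
\end{align}
Part (a) follows from independence across subjects, the conditional Minkowski inequality and \eqref{eq:pairmom} with $q=2$.

By Rosenthal's inequality and \eqref{eq:pairmom}, $\E|\hat f_C-\E\hat f_C|^q\lesssim h^{2q}$ at each point. Thus a deviation larger than $h$ has probability $O(h^q)$ for every $q$. Both $\hat f_C$ and $\E\hat f_C$ have Lipschitz constant $O(p^2/h)$. A union bound over a net of mesh $h^{2d+2}$, whose size is polynomial in $1/h$, gives $\|\hat f_C-\E\hat f_C\|_\infty=O_p(h)$. Since $\E\hat f_C=Sf\otimes Sf$, the first claim in (b) follows from \eqref{eq:bias}. The same argument with \eqref{eq:singlemom} proves the third. For the second, replace the radius $h$ by $2h$ in $I_{ijk}$. The maximum of the resulting sum over an $h$-net dominates $\|\bar f\|_\infty$, and the same union bound applies.
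\end{proof}

For the next lemma, let $E_{ij}:=Y_{ij}-\mu(s_{ij})$, $\Delta_{ij}:=\hat\mu(s_{ij})-\mu(s_{ij})$ and
\[
 D_{ijk}:=R_{ij}R_{ik}-E_{ij}E_{ik},\qquad D:=\sum_iv_i\sum_{j\ne k}D_{ijk}\,\ell_{ij}\otimes\ell_{ik}.
\]

\begin{lemma}\label{lem:mean}
For all $j$ and $k$, $\E(\mathbf 1_{\mathcal E_\mu}\Delta_{ij}^4\mid s_{ij},s_{ik})\lesssim h_\mu^8$. Moreover,
\[
 \|D\|_{\alpha,h}+\int|D(s,s)|\dd V(s)=O_p(h_\mu^2),\qquad\|D\|_{\tr}=O_p\{h_\mu^2(1+p/N)\}.
\]
\end{lemma}

\begin{proof}
Let $Z(s):=\sum_iw_i\sum_j\mathcal L_{s,h_\mu}(s_{ij})\{Y_{ij}-\mu(s)\}$, so that $|\Delta_{ij}|\le2|Z(s_{ij})|/c_f$ on $\mathcal E_\mu$. By \eqref{eq:bias} with bandwidth $h_\mu$, $|\E Z(s)|\lesssim h_\mu^2$. Rosenthal's inequality, the conditional Minkowski inequality and \eqref{eq:singlemom} with $q=2,4$ then give $\sup_s\E Z(s)^4\lesssim h_\mu^8$.

Let $Z'$ be computed after replacing $s_{ij}$ and $s_{ik}$ by independent copies, also inside the responses. Then $Z'$ has the law of $Z$ and is independent of $(s_{ij},s_{ik})$, and
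\[
 \|Z-Z'\|_\infty\lesssim w_ih_\mu^{-d}(1+\|X_i\|_\infty+|\epsilon_{ij}|+|\epsilon_{ik}|).
\]
Since $w_ih_\mu^{-d}\lesssim h_\mu^4$, the first assertion follows. As $D_{ijk}=\Delta_{ij}\Delta_{ik}-E_{ij}\Delta_{ik}-E_{ik}\Delta_{ij}$, we obtain, also for $j=k$,
\begin{align}\label{eq:Dijk}
 \E(\mathbf 1_{\mathcal E_\mu}D_{ijk}^2\mid s_{ij},s_{ik})\lesssim h_\mu^4.
\end{align}
Hence $\E\{\mathbf 1_{\mathcal E_\mu}|D(s,s)|\}\lesssim h_\mu^2$, which bounds the diagonal integral. By Lemma~\ref{lem:kernel} and the Cauchy--Schwarz inequality, the square of each scaled derivative in $\|D\|_{\alpha,h}$ is at most a constant times $\bar f\sum_iv_i\sum_{j\ne k}I_{ijk}D_{ijk}^2$. Integrating gives
\[
 \|D\|_{\alpha,h}^2\lesssim\|\bar f\|_\infty\sum_iv_i\sum_{j\ne k}D_{ijk}^2=O_p(h_\mu^4).
\]
Finally, put $y_i:=\sum_jE_{ij}\ell_{ij}$ and $\tilde y_i:=\sum_j\Delta_{ij}\ell_{ij}$. Adding and subtracting the terms with $j=k$ gives
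\[
 \|D\|_{\tr}\le\sum_iv_i\Big(2\|y_i\|_2\|\tilde y_i\|_2+\|\tilde y_i\|_2^2+\sum_j|D_{ijj}|\,\|\ell_{ij}\|_2^2\Big).
\]
The last assertion follows from \eqref{eq:gram} and \eqref{eq:Dijk}.
\end{proof}

Let $\tilde g:=\sum_iv_i\sum_{j\ne k}E_{ij}E_{ik}\,\ell_{ij}\otimes\ell_{ik}$ and $C_h:=\E\tilde g/\E\hat f_C$.

\begin{lemma}\label{lem:basic}
The operator $C_h$ is positive-semidefinite, $\varsigma_k(C_h)\lesssim\lambda_k$ and $\|C_h-C\|_{\tr}\to0$. Moreover,
\[
 \|\hat C-C_h\|_{\alpha,h}+\|\hat C-C\|_2+|\check T-T|=O_p(h^2).
\]
\end{lemma}

\begin{proof}
We have $C_h=\tilde SC\tilde S^*$, where $\tilde S\psi:=S(f\psi)/Sf$ is uniformly bounded on $L^2(\M)$. This gives the first two claims. By \eqref{eq:bias}, $\|C_h-C\|_\infty=O(h^2)$, so Lemma~\ref{lem:operator}(b) and (c) give the third. Next,
\begin{align}\label{eq:ratio}
 \hat C-C_h=\frac{D+\tilde D}{\hat f_C},\qquad
 \tilde D:=\tilde g-C_h\cdot\hat f_C=(\tilde g-\E\tilde g)-C_h\cdot(\hat f_C-\E\hat f_C).
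\end{align}
By Lemmas~\ref{lem:kernel} and~\ref{lem:sums}(a), each scaled derivative of the two centered sums has second moment $O(h^4)$. The scaled derivatives of $C_h$ are bounded. Those of $\hat f_C$ are $O(\bar f)$, so those of $1/\hat f_C$ are uniformly $O_p(1)$ by Lemma~\ref{lem:sums}(b). The product rule and Lemma~\ref{lem:mean} give $\|\hat C-C_h\|_{\alpha,h}=O_p(h^2)$, and hence the $L^2$ bound. Lemma~\ref{lem:sums}(a) also gives $\E\tilde D(s,s)^2\lesssim h^4$. Integrating \eqref{eq:ratio} over the diagonal therefore gives the bound for $\check T-T$.
\end{proof}

We now isolate the part of the error that determines the spectrum. Write $z_{ij}:=(s_{ij},\epsilon_{ij})$. For $z=(u,e)$ and $z'=(u',e')$, define
\[
 \eta(U;z,z'):=\frac{\{U(u)+e\}\{U(u')+e'\}-C(u,u')}{f(u)f(u')},\quad H(U;z,z'):=\eta(U;z,z')\,\ell_u\otimes\ell_{u'}.
\]
Let $\E_z$ and $\E_{z'}$ integrate the indicated argument against the law of $z_{ij}$, with $U$ fixed. The within-subject Hoeffding decomposition gives $H^\circ:=(1-\E_z)(1-\E_{z'})H$ and the self-adjoint operators
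\[
 W:=\sum_iv_i\sum_{j\ne k}H^\circ(U_i;z_{ij},z_{ik}),\quad W':=\sum_iv_i\sum_{j\ne k}H(U_i;z_{ij},z_{ik})-W.
\]
For $B>0$, let $\eta_B:=\max\{-B,\min(\eta,B)\}$, and define $H_B^\circ$ and $W_B$ with $\eta_B$ in place of $\eta$. Summands with different $(i,\{j,k\})$ are orthogonal, and $(1-\E_z)(1-\E_{z'})$ is an orthogonal projection. Hence
\begin{align}\label{eq:clip}
 \E\|W\|_2^2\lesssim b_n^2,\qquad\E\|W-W_B\|_2^2\lesssim b_n^2\,\E(\eta-\eta_B)^2,
\end{align}
with constants independent of $B$. The last expectation does not depend on $n$ and tends to zero as $B\to\infty$.

\begin{lemma}\label{lem:linear}
It holds that
\begin{align}\label{eq:linear}
 \|\hat C-C_h-W-W'-D/(f\otimes f)\|_2=O_p(h^3).
\end{align}
If $N=o(n^{d/4})$, then $\|\hat C-C_h-W\|_2=o_p(b_n)$. If $N\asymp n^{d/4}$, then $\|W'\|_{\tr}+\|D/(f\otimes f)\|_{\tr}=o_p(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sums}(b), replacing the denominator in \eqref{eq:ratio} by $f\otimes f$ costs $O_p(h^3)$ in $L^2$. The function $\tilde D/(f\otimes f)-W-W'$ has mean zero. Its summands at $(s,t)$ are
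\[
 \ell_{ij}(s)\ell_{ik}(t)\left\{\frac{E_{ij}E_{ik}-C_h(s,t)}{f(s)f(t)}-\frac{E_{ij}E_{ik}-C(s_{ij},s_{ik})}{f(s_{ij})f(s_{ik})}\right\}.
\]
Since $f$ and $C$ are Lipschitz, Lemma~\ref{lem:sums}(a) applies with $\delta\lesssim h$. This proves \eqref{eq:linear}.

We have $\E_{z'}H=f(u)^{-1}\ell_u\otimes S[\{U(u)+e\}U-C(u,\cdot)]$. Therefore $W'=JS^*+SJ^*$, where
\[
 J:=\sum_iv_i(N_i-1)\Big\{J_i-\frac12\E(J_i\mid U_i)\Big\},\quad
 J_i:=\sum_j\frac{\ell_{ij}}{f(s_{ij})}\otimes\{E_{ij}U_i-C(s_{ij},\cdot)\}.
\]
The $J_i$ are independent and centered. Write $C(u,\cdot)=\E'\{U'(u)U'\}$, where $\E'$ integrates an independent copy $U'$ of $U$. Then
\[
 J_i=\Big\{\sum_j\frac{E_{ij}\ell_{ij}}{f(s_{ij})}\Big\}\otimes U_i-\E'\Big[\Big\{\sum_j\frac{U'(s_{ij})\ell_{ij}}{f(s_{ij})}\Big\}\otimes U'\Big].
\]
By \eqref{eq:gram} and $\E\|Q_rU\|_2^2=T_r$, we get $\E\|J_i\|_2^2\lesssim Np+N^2$ and $\E\|J_iQ_r\|_{\tr}\lesssim\{(Np+N^2)T_r\}^{1/2}$. Using $\|J\|_{\tr}\le\sqrt r\|J\|_2+\|JQ_r\|_{\tr}$, we obtain
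\[
 \E\|W'\|_2^2\lesssim\frac{1+p/N}{n}\asymp b_n^2\Big(\frac{N^2}{p^2}+\frac Np\Big),\qquad
 \E\|W'\|_{\tr}\lesssim\Big(1+\frac pN\Big)^{1/2}\Big(\sqrt{\frac rn}+\sqrt{T_r}\Big).
\]
If $N=o(n^{d/4})$, then $N=o(p)$ and $h_\mu^2+h^3=o(b_n)$ by \eqref{eq:scales2}, so \eqref{eq:linear} and Lemma~\ref{lem:mean} give the second assertion. If $N\asymp n^{d/4}$, then $N\asymp p$. Taking $r=\lceil\sqrt n\rceil$ and using Lemmas~\ref{lem:mean} and~\ref{lem:operator}(d) gives the third.
\end{proof}

\subsection{Spectral moments}

Let $\Sigma_B(u,u'):=f(u)f(u')\E(\eta_B^2\mid u,u')$. The process $U$ is continuous in probability and $\E\|U\|_\infty^4<\infty$, so $\Sigma_B$ and $\Sigma$ are continuous. Also, $\Sigma_B\uparrow\Sigma$ as $B\to\infty$. For $k\ge1$, define
\begin{align}\label{eq:trees}
 M_{2k}(\Sigma):=\sum_{\mathsf T}\prod_{x\in\mathsf T}\gamma_{\deg x}\int_{\M^{k+1}}\prod_{\text{edges }\{x,x'\}}\Sigma(s_x,s_{x'})\prod_{x\in\mathsf T}\dd V(s_x),
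\end{align}
where $\mathsf T$ runs over rooted plane trees with $k$ edges and $x$ over their vertices. Put $M_{2k+1}(\Sigma):=0$. There are at most $4^k$ such trees, so $M_q(\Sigma)$ grows at most geometrically in $q$. Moreover, $M_q(\Sigma_B)\uparrow M_q(\Sigma)$ and $M_2(\Sigma)>0$.

\begin{lemma}\label{lem:moments}
Fix $B$, and let $\hat M_q:=p^{-1}\tr\{(W_B/a_n)^q\}$. Then $\hat M_2\to M_2(\Sigma_B)$ in mean square and $\E\hat M_4\lesssim1+p/n$. If $p=o(n)$, then $\hat M_q\to M_q(\Sigma_B)$ in mean square for every $q\ge2$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $B$ and $q$. Expand
\begin{align}\label{eq:expand}
 \tr(W_B^q)=\sum\Big(\prod_{r=1}^qv_{i_r}\Big)\tr\prod_{r=1}^qH_B^\circ(U_{i_r};z_{i_rj_r},z_{i_rk_r}),
\end{align}
where the sum is over sequences $(i_r,j_r,k_r)_{r\le q}$ with $j_r\ne k_r$. Each term has $2q$ slots occupied by observations. If an observation occupies exactly one slot, the expectation is zero. Call the other sequences admissible. An admissible sequence involves at most $q$ observations. Since $j_r\ne k_r$, each of its subjects occurs in at least two factors, so it involves $l\le q/2$ subjects.

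We first bound the expectations. Expanding $(1-\E_z)(1-\E_{z'})$ writes the expected trace as a signed sum of $4^q$ terms. In each, some slots are refilled with fresh independent observations of the same subject, each used once. If $u_r$ and $u_r'$ are the locations in the $r$th factor, the term has the form
\begin{align}\label{eq:term}
 \E\Big[\prod_{r=1}^q\eta_B^{(r)}\prod_{r=1}^q\langle\ell_{u_r'},\ell_{u_{r+1}}\rangle\Big],\quad u_{q+1}:=u_1,
\end{align}
where $\eta_B^{(r)}$ is the value of $\eta_B$ in that factor. Say that the observations at $u_r'$ and $u_{r+1}$ are linked. By Lemma~\ref{lem:kernel}, the integrand is $O(p^q)$ and vanishes unless all linked observations are within distance $2h$. The links connect the $l$ subjects. A spanning tree of the subjects uses $l-1$ links, which form a forest on the observations. Hence \eqref{eq:term} is $O(p^{q-l+1})$. There are $O(n^lN^q)$ admissible sequences with $l$ subjects, so their total absolute contribution to $\E\hat M_q$ is at most a constant times
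\begin{align}\label{eq:count}
 \frac{n^lN^qm^{-q}p^{q-l+1}}{p\,(p/m)^{q/2}}\asymp\Big(\frac pn\Big)^{q/2-l}.
\end{align}
This proves the bound for $\E\hat M_4$. It also shows that, if $p=o(n)$ or $q=2$, only sequences with $q=2l$ contribute to the limit.

We now evaluate these contributions. Each subject occurs exactly twice, with the same unordered pair of observations. In a term \eqref{eq:term}, call the connected components of the observations under the links clusters. Form a bipartite multigraph whose vertices are the subjects and the clusters, and in which each observation is an edge from its subject to its cluster. With $n_o$ observations, including fresh ones, and $n_c$ clusters, \eqref{eq:term} is $O(p^{q-n_o+n_c})$. The graph is connected, so $n_o-n_c\ge l-1$, with equality only if it is a tree. All other terms therefore contribute $O(1/p)$.

The slots, read in order, trace a closed walk that crosses each edge once for every use of that observation. A closed walk on a tree crosses each edge an even number of times, so no fresh observation occurs in a tree term. Every subject then has degree two and can be viewed as an edge between two clusters. We obtain a tree with $l$ edges and a closed walk that crosses each edge once in each direction. Up to relabeling, these patterns correspond bijectively to the rooted plane trees $\mathsf T$ with $l$ edges. The total weight of the sequences with a given pattern is
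\[
 \sum_{i_1,\ldots,i_l\text{ distinct}}\ \prod_{r=1}^l(N_{i_r})_2v_{i_r}^2=m^{-l}\{1+O(1/n)\}.
\]
In \eqref{eq:term}, each edge of $\mathsf T$ contributes $\Sigma_B(u,u')\dd V(u)\dd V(u')$, where $u$ and $u'$ are its two locations. Each vertex $x$ contributes the cyclic product of inner products of its $\deg x$ locations. Fix one location $s_x$ at each vertex. The others lie within $O(h)$ of $s_x$, so we may replace them by $s_x$ in the factors $\Sigma_B$ with a uniform error $o(1)$. The cyclic products are nonnegative and, by \eqref{eq:cycle}, integrate to $p\{\gamma_{\deg x}+o(1)\}$. Thus \eqref{eq:term} equals $p^{l+1}$ times the summand for $\mathsf T$ in $M_{2l}(\Sigma_B)$, up to $o(p^{l+1})$. Since $m^{-l}p^{l+1}=pa_n^{2l}$, we conclude that $\E\hat M_q\to M_q(\Sigma_B)$.

It remains to bound the variance. Two terms of \eqref{eq:expand} are independent unless they share a subject. If they do, the expectation of their product vanishes unless each observation occupies at least two of the $4q$ slots. In that case, there are at most $2q$ observations and $l\le q$ subjects, and the links connect all $l$ subjects. As in \eqref{eq:count}, these expectations contribute $O\{p^{-1}(p/n)^{q-l}\}$ to $\Var\hat M_q$. The products of the separate expectations, for admissible sequences with $l$ and $l'$ subjects that share at least one, contribute $O\{n^{-1}(p/n)^{q-l-l'}\}$. All these bounds tend to zero if $p=o(n)$. For $q=2$, they are $O(1/p+1/n)$ without that condition.
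\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Proposition~\ref{prop:limit}}

Let $\varphi(x):=\Phi(x)/x=(2\pi)^{-d}\int G/(1+xG)\dd\xi$. Since $0\le G\le1$,
\[
 0<\varphi(x)\le\gamma_1,\qquad 0\le-\frac{x\varphi'(x)}{\varphi(x)}\le\frac x{1+x}.
\]
Put $c_y:=y^{-2}\gamma_1V(\M)\|\Sigma\|_\infty$. The map
\[
 \psi\mapsto\log\Big\{y^{-2}\int\Sigma(\cdot,t)\varphi(e^{\psi(t)})\dd V(t)\Big\}
\]
sends continuous functions into the closed convex set $\{\psi\le\log c_y\}$. On this set, its derivative has norm at most $c_y/(1+c_y)<1$ for the supremum norm. It therefore has a unique fixed point $\log\omega_y$, and the analytic implicit function theorem shows that $y\mapsto\omega_y$ is real-analytic.

Let $\bar\nu_{n,B}:=p^{-1}\sum_kx_k^2\delta_{x_k}$, where the $x_k$ are the eigenvalues of $W_B/a_n$. Its $q$th moment is $\hat M_{q+2}$. Apply Lemma~\ref{lem:moments} to the design with $N_i=2$ and equal weights, for which $p=o(n)$. By the method of moments, $(M_{q+2}(\Sigma_B))_{q\ge0}$ is the moment sequence of a unique finite measure $\bar\nu_B$. As $B\to\infty$, $\bar\nu_B$ converges weakly to the measure $\bar\nu$ with moments $M_{q+2}(\Sigma)$. These measures are symmetric and compactly supported, because their odd moments vanish and their even moments grow at most geometrically.

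On $\M\times\mathbb R^d$, define $\chi_0:=1$ and
\[
 \chi_k(s,\xi):=G(\xi)\sum_{j=0}^{k-1}\chi_{k-1-j}(s,\xi)\iint\Sigma(s,t)G(\zeta)\chi_j(t,\zeta)\frac{\dd\zeta}{(2\pi)^d}\dd V(t).
\]
Splitting a rooted plane tree at the first edge of its root shows that, for $k\ge1$, $M_{2k}(\Sigma)=(2\pi)^{-d}\iint\chi_k\dd\xi\dd V$ and $0\le\chi_k\le c^kG$ for a constant $c$. For large $y$, the series $\chi:=\sum_{k\ge0}(-y^{-2})^k\chi_k$ is thus positive and satisfies $\chi=1-\chi G\omega$, where
\[
 \omega(s):=y^{-2}\iint\Sigma(s,t)G(\zeta)\chi(t,\zeta)\frac{\dd\zeta}{(2\pi)^d}\dd V(t).
\]
Hence $\chi=1/(1+G\omega)$, so $\omega$ solves \eqref{eq:fixed} and equals $\omega_y$. It follows that
\[
 \int\frac{\dd\bar\nu(x)}{x^2+y^2}=-\sum_{k\ge1}(-y^{-2})^kM_{2k}(\Sigma)=\iint(1-\chi)\frac{\dd\xi}{(2\pi)^d}\dd V=\int\Phi(\omega_y)\dd V.
\]
The outer expressions are real-analytic, so they agree for all $y>0$. Consequently, $\bar\nu(\{0\})\le y^2V(\M)\Phi(c_y)$, which tends to zero as $y\to0$ because $\varphi(x)\to0$ as $x\to\infty$. Thus $\mathrm d\nu(x):=x^{-2}\dd\bar\nu(x)$ satisfies \eqref{eq:nu}. Uniqueness holds because \eqref{eq:nu} determines the even moments of $x^2\dd\nu(x)$. Integrating \eqref{eq:nu} over $y$ gives the second equality in \eqref{eq:kappa}.

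\subsection{Proof of Theorem~\ref{thm:law}}

Fix $0<y<x/3$. By \eqref{eq:scales2}, $a_n\asymp h^{(d+4)/2}$. Lemmas~\ref{lem:operator}(a) and~\ref{lem:basic} therefore give
\[
 \Nc_\pm(ya_n;C_h)\lesssim(ya_n)^{-d/(d+2)}=O(p^{(d+4)/(2d+4)})=o(p).
\]
Write $\hat C-W_B=C_h+(\hat C-C_h-W)+(W-W_B)$. By \eqref{eq:weyl} and Lemma~\ref{lem:linear},
\[
 \frac{\Nc_\pm((x+3y)a_n;W_B)}p-r_{n,B}\le\frac{\Nc_\pm(xa_n;\hat C)}p\le\frac{\Nc_\pm((x-3y)a_n;W_B)}p+r_{n,B},
\]
where $r_{n,B}=o_p(1)+\|W-W_B\|_2^2/(y^2b_n^2)$. By \eqref{eq:clip}, the last term tends to zero in mean as $B\to\infty$, uniformly in $n$.

For $x'>0$, $p^{-1}\Nc_\pm(x'a_n;W_B)=\int_{\pm t>x'}t^{-2}\dd\bar\nu_{n,B}(t)$. Lemma~\ref{lem:moments} shows that $\bar\nu_{n,B}\to\bar\nu_B$ weakly in probability, and $\bar\nu_B\to\bar\nu$ weakly. Letting $n\to\infty$, then $B\to\infty$ and then $y\to0$, the portmanteau theorem and the symmetry of $\nu$ prove the result.

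\subsection{Proof of Theorem~\ref{thm:total}}

By Lemmas~\ref{lem:operator}(c) and~\ref{lem:basic},
\begin{align}\label{eq:total}
 \hat T-T=\tr\hat C_-+O_p(h^2).
\end{align}
By \eqref{eq:scales2}, $\Theta_n\asymp h^2\sqrt p$, so $h^2=o(\Theta_n)$. Also,
\[
 \frac{\tr\hat C_-}{\Theta_n}=\int_0^\infty p^{-1}\Nc_-(xa_n;\hat C)\dd x.
\]
The integrand is monotone. Hence, by Theorem~\ref{thm:law}, its integral over $[\delta,1/\delta]$ converges in probability to $\int_\delta^{1/\delta}\nu((x,\infty))\dd x$ for each $\delta\in(0,1)$.

Take $\alpha$ from Assumption~\ref{ass:kernel}, and let $Z_n:=\|\hat C-C_h\|_{\alpha,h}/b_n$. Lemma~\ref{lem:basic} gives $Z_n=O_p(1)$, and Lemma~\ref{lem:singular} gives
\[
 \varsigma_k(\hat C-C_h)\lesssim Z_na_n\min\{(p/k)^{1/2},(p/k)^{1/2+2\alpha/d}\}.
\]
Since $C_h$ is positive-semidefinite, \eqref{eq:psd} yields
\[
 p^{-1}\Nc_-(xa_n;\hat C)\lesssim\min\{(Z_n/x)^2,(Z_n/x)^{2d/(d+4\alpha)}\},\quad x>0.
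\]
The second exponent is less than one. The whole integral is therefore $O_p(1)$, which forces $\kappa<\infty$. The part outside $[\delta,1/\delta]$ is at most $(\delta+\delta^{1-2d/(d+4\alpha)})$ times an $O_p(1)$ variable that does not depend on $\delta$. Thus $\tr\hat C_-/\Theta_n\to\kappa$ in probability. We have $\kappa>0$ because $\nu\ne0$ by \eqref{eq:nu}. The expansion of $\hat T$ follows from \eqref{eq:total}, and that of $\hat F_k$ from $F_k/\hat F_k=\{1+O_p(h^2)\}\hat T/T$.

\subsection{Proof of Theorem~\ref{thm:critical}}

All limits of random quantities in this proof are in probability. Since $\hat\lambda_l\to\lambda_l$, (i) is equivalent to $\hat T\to T$. By \eqref{eq:total}, which needs only Assumptions~\ref{ass:sampling}--\ref{ass:bandwidth}, this is equivalent to $\tr\hat C_-\to0$. If these hold, then \eqref{eq:psd} and Lemma~\ref{lem:operator}(b) give (ii), and (iii) follows. Conversely, (ii) implies $\hat T\to T$, and (iii) implies $\tr\hat C_-\to0$ by \eqref{eq:psd}. Thus (i)--(iii) are equivalent.

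We first suppose that $d\le3$. Lemmas~\ref{lem:singular} and~\ref{lem:basic} with $\alpha=1$ give $\|\hat C-C_h\|_{\tr}=O_p(h^{2-d/2})$ and $\|C_h-C\|_{\tr}\to0$. This proves (iii).

We next suppose that $N/n^{d/4}\to\infty$, so that $p/N\to0$. Define
\[
 \tilde\ell_{ij}:=\frac{\ell_{ij}}{Sf},\quad e_i:=\frac1{N_i}\sum_j\tilde\ell_{ij}-1,\quad c_i:=N_i^2v_i,\quad\delta_n^2:=\Big\|\sum_ic_ie_i^2\Big\|_\infty.
\]
Then $c_i\lesssim1/n$ and $\sum_ic_i=1+O(1/N)$. We have $\E e_i(s)^2\lesssim p/N$, and all moments of $e_i(s)$ are bounded. By Rosenthal's inequality, the centered sum $\sum_ic_i\{e_i(s)^2-\E e_i(s)^2\}$ has $q$th absolute moment $O(n^{-q/2})=O(h^{2q})$ for every $q\ge2$. Its Lipschitz constant is $O(p^2/h)$, so the net argument of Lemma~\ref{lem:sums} gives $\delta_n\to0$. Now $\hat f_C/(Sf\otimes Sf)=1+\Lambda$, where
\[
 \Lambda=\Big(\sum_ic_i-1\Big)+\sum_ic_i(e_i\otimes1+1\otimes e_i+e_i\otimes e_i)-\sum_iv_i\sum_j\tilde\ell_{ij}\otimes\tilde\ell_{ij}.
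\]
Moreover, $\sum_iv_i\sum_j\tilde\ell_{ij}^2\lesssim(p/N)\sum_ic_i(1+e_i)\lesssim(p/N)(1+\delta_n)$. By Lemma~\ref{lem:operator}(d), pointwise multiplication by $\Lambda$ acts on the trace class with norm at most a constant times
\[
 N^{-1}+\delta_n+\delta_n^2+(p/N)(1+\delta_n)=o_p(1),
\]
and the same bound holds for $\|\Lambda\|_\infty$. Write $\hat C=(A_1-A_2)/(1+\Lambda)$, where
\[
 A_1:=\sum_iv_i\Big(\sum_jR_{ij}\tilde\ell_{ij}\Big)\otimes\Big(\sum_jR_{ij}\tilde\ell_{ij}\Big),\quad
 A_2:=\sum_iv_i\sum_jR_{ij}^2\,\tilde\ell_{ij}\otimes\tilde\ell_{ij}.
\]
Both operators are positive-semidefinite. By \eqref{eq:gram} and Lemma~\ref{lem:mean}, $\tr A_1=O_p(1)$ and $\tr A_2=O_p(p/N)$. Expanding $1/(1+\Lambda)$ as a geometric series gives $\|\hat C-A_1\|_{\tr}\to0$. Hence $\tr\hat C_-\to0$ by \eqref{eq:psd}, which proves (i).

We finally suppose that (iv) fails. Then $d\ge4$, and we pass to a subsequence on which $N/n^{d/4}$ has a finite limit. Put $A_n:=\hat C-C_h$ if the limit is zero, and $A_n:=\hat C-C_h-W'-D/(f\otimes f)$ otherwise. In both cases, Lemmas~\ref{lem:basic} and~\ref{lem:linear} give
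\begin{align}\label{eq:An}
 \|A_n-W\|_2=o_p(b_n),\qquad\|A_n-(\hat C-C)\|_{\tr}=o_p(1).
\end{align}
Write $M_2:=M_2(\Sigma)$ and fix $\delta>0$. By \eqref{eq:clip}, we can choose $B$ such that $M_2(\Sigma_B)>M_2/2$ and $\P(\|W-W_B\|_2^2>M_2b_n^2/16)\le\delta$ for all large $n$. By Lemma~\ref{lem:moments} and \eqref{eq:An}, with probability at least $1-\delta-o(1)$, we have $\|W_B\|_2^2\ge M_2b_n^2/2$ and $\|A_n-W_B\|_2\le\|W_B\|_2/2$. On this event, H\"older's inequality for Schatten norms gives
\[
 \frac{M_2b_n^2}4\le\tr(A_nW_B)\le\|A_n\|_{\tr}^{1/2}\|A_n\|_2^{1/2}\{\tr(W_B^4)\}^{1/4}.
\]
Here $\|A_n\|_2=O_p(b_n)$, and $\tr(W_B^4)=O_p\{b_n^4(1/p+1/n)\}$ by Lemma~\ref{lem:moments}. As $\delta$ is arbitrary, we conclude that
\[
 \frac{\Gamma_n}{\|A_n\|_{\tr}}=O_p(1),\qquad\Gamma_n:=b_n\sqrt{\min(p,n)}\asymp\min\{h^{(4-d)/2},\,p/N\}.
\]
By \eqref{eq:scales2}, $\Gamma_n$ is bounded away from zero, so \eqref{eq:An} rules out (iii). If $d\ge5$ and $N=o(n^{d/4})$, then $\Gamma_n\to\infty$. Hence $2\hat T-\check T=\|\hat C\|_{\tr}\to\infty$, which proves the last assertion.

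\subsection{Proof of Corollary~\ref{cor:bounded}}

Here $m\asymp n$, \eqref{eq:sparse} holds and $\Theta_n=c^{-3d/2}m^{(d-4)/(4d+8)}$. The three limits follow from Theorem~\ref{thm:total}. Taking the trace of $\hat C$ on the span of its first $\hat k_\beta$ eigenfunctions gives
\[
 \beta\hat T\le\sum_{l\le\hat k_\beta}\hat\lambda_l\le T+\hat k_\beta^{1/2}\|\hat C-C\|_2.
\]
In the stated cases, $(\beta\hat T-T)/\Theta_n$ converges in probability to a positive constant. Therefore $1/\hat k_\beta=O_p(h^4/\Theta_n^2)=O_p(h^d)$.

\subsection{Proof of Theorem~\ref{thm:repair}}

By Lemma~\ref{lem:basic}, $\check T-T=O_p(h^2)$, so we may assume $\check T>0$. Let $A:=(\check T/T)C$, which is positive-semidefinite with trace $\check T$. All eigenvalues of $\hat C-\check C$ are at most $\hat\tau$, and this operator acts as $\hat\tau$ on the range of $\check C$. Hence
\[
 \tr\{(\hat C-\check C)(A-\check C)\}\le\hat\tau\check T-\hat\tau\check T=0,
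\]
which implies $\|\check C-A\|_2\le\|\hat C-A\|_2$. Both $\|A-C\|_2$ and $\|\hat C-C\|_2$ are $O_p(h^2)$, so $\|\check C-C\|_2=O_p(h^2)$. Each eigenvalue of $\check C$ then has error $O_p(h^2)$, and so does $\check F_k$ for fixed $k$.

Lemma~\ref{lem:operator}(a) and (b) with $r=\lceil h^{-4d/(d+4)}\rceil$ give
\[
 \|\check C-C\|_{\tr}=O_p(\sqrt r\,h^2+r^{-2/d})=O_p(h^{8/(d+4)}).
\]
For every $l$, the sums of the $l$ largest eigenvalues of $\check C$ and $C$ differ by at most $\|\check C-C\|_{\tr}$. This gives the uniform bound for $\check F_l-F_l$ and completes the proof.

\end{document}
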